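\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\axs}{\mathcal{A}}
\newcommand{\ik}{\mathsf{IK}}
\newcommand{\nika}{\mathsf{NIK}(\axs)}
\newcommand{\lika}{\mathbf{L}_{\Box\Diamond}(\axs)}
\newcommand{\axd}{\mathrm{D}}
\newcommand{\dia}{\Diamond}
\newcommand{\bd}{\blacklozenge}
\newcommand{\iimp}{\supset}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\yl}{\vartriangleright}
\newcommand{\nyl}{\ntriangleright}
\newcommand{\lab}{\mathit{Lab}}
\newcommand{\dg}{\mathrm{dg}}
\newcommand{\at}{\,{:}\,}
\newcommand{\rl}[3]{\dfrac{#1}{#2}\,(#3)}

\begin{document}

\title{Nested Sequents for Intuitionistic Modal Logics:
A Direct Completeness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Direct Completeness Proof for Nested Sequents}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Lyon's theorem that the cut-free
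nested calculus $\nika$ is sound and complete for bi-relational
$\axs$-models, where $\axs$ is any set of Horn-Scott-Lemmon axioms, with or
without seriality. The idea is to interpret labelled formulae \emph{in nested
sequents}, counting a formula as present even after a rule has decomposed it.
One inspection of the rules then suffices to carry out a Henkin construction.
The proof uses no cut-elimination, no rule permutations, no admissibility or
invertibility lemmata, and no completeness theorem for another system. The
same inspection yields the height-preserving admissibility of necessitation,
weakening, contraction and merging, and a translation of labelled proofs of
tree sequents into nested proofs.
\keywords{Bi-relational model \and Cut-free completeness \and
Intuitionistic modal logic \and Nested sequent \and Propagation rule}
\end{abstract}

\section{Introduction}\label{sec:intro}

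The intuitionistic modal logic $\ik$ goes back to Fischer
Servi~\cite{Ser84} and to Plotkin and Stirling~\cite{PloSti86}.
Simpson~\cite{Sim94} equipped it and many of its extensions with labelled
calculi, and Stra{\ss}burger~\cite{Str13} gave nested calculi for the fifteen
logics of the intuitionistic modal cube. Responding to a question of Marin and
Stra{\ss}burger~\cite{MarStr14}, Lyon~\cite{Lyo21} went beyond the cube. For
every set $\axs$ of Horn-Scott-Lemmon axioms, with or without seriality, he
defined a cut-free nested calculus $\nika$ and showed that it proves exactly
the $\axs$-valid formulae~\cite[Thm.~6]{Lyo21}.

His proof starts from Simpson's completeness theorem for cut-free labelled
calculi, which itself passes through natural deduction and normalization. It
then permutes structural rules out of labelled proofs, shows that the
resulting proofs consist of trees, and translates them. Piazza's recent work
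on $\mathsf{IK4}$~\cite{Pia26} obtains completeness by the same route. Two
further proofs treat the wider class of intuitionistic grammar logics, whose
Hilbert systems are complete by a canonical model
construction~\cite{Lyo21b}. One eliminates cuts in a labelled calculus and
then refines it~\cite{Lyo22}. The other eliminates cuts in the nested calculus
itself, after establishing invertibility and the admissibility of several
structural rules~\cite{Lyo25}. Counter-models have also been extracted from
failed proof-search in \emph{multi}-conclusion nested calculi, for the
cube~\cite{KuzStr19} and for tense logics with reflexivity, symmetry or
seriality~\cite{Lyo26}.

In this paper we build a counter-model for $\nika$ directly. The obstacle is
that a Henkin construction accumulates a \emph{set} of assumptions, whereas
the calculus works on \emph{multisets} and four of its rules consume their
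principal input formula. The usual remedy is to prove weakening, inversion,
merging and contraction first. Instead, we say that a tree of input formulae
\emph{supports} a formula if it contains that formula, possibly in decomposed
form. No rule destroys support when read upwards. We then say that a finite
set of labelled assumptions \emph{yields} a conclusion if \emph{every} tree
supporting the assumptions, under \emph{any} assignment of nodes to labels,
proves the conclusion. This relation has the structural properties by
definition, and it is closed under Simpson's rules by inspection
(Lem.~\ref{lem:key}).

We draw three consequences from that lemma. First, $\nika$ is complete, for
sequents as well as for formulae (Thm.~\ref{thm:main}); the completeness
argument contains no induction on proofs. Second, the four structural rules
of~\cite[Thm.~7]{Lyo21} are height-preserving admissible
(Thm.~\ref{thm:hp}). Third, labelled proofs of tree sequents translate into
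nested proofs in a single pass (Thm.~\ref{thm:translation}). The first result
does not use the other two.

Several ingredients are borrowed. The saturated sets and the asymmetric truth
lemma follow the method of Hermant's semantic cut-elimination for
intuitionistic logic~\cite{Her05}, which is the closest antecedent of
Sect.~\ref{sec:completeness}. Worlds that pair a theory with a label, and the
lifting of trees in the soundness proof, come from Simpson~\cite{Sim94} (for
lifting, see also~\cite{Pia26}). The propositional clauses of support are
those of a closure operator used by Fiorentini and Ferrari~\cite{FioFer18}.
Quantification over contexts is familiar from Okada's method~\cite{Oka02}, and
maps between nested sequents serve to prove termination
in~\cite{Lyo26,Pia26}. Our contribution is the relation of
Def.~\ref{def:yield} and the observation that it replaces the syntactic part
of the earlier proofs.

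The paper is laid out as follows. Sects.~\ref{sec:logic}
and~\ref{sec:grammar} fix the semantics and the propagation relation.
Sect.~\ref{sec:nested} recalls $\nika$ and proves it sound.
Sect.~\ref{sec:support} contains the key lemma and
Sect.~\ref{sec:completeness} the counter-model.
Sect.~\ref{sec:admissibility} derives the two further results.

\section{Logical Preliminaries}\label{sec:logic}

Formulae are built from a countable set $\Phi$ of atoms by the grammar
\[
A ::= p \mid \bot \mid A\lor A \mid A\land A \mid A\iimp A
\mid \dia A \mid \Box A .
\]

\begin{definition}[Bi-relational Model~\cite{PloSti86}]
A \emph{model} $(W,\leq,R,V)$ consists of a non-empty preordered set
$(W,\leq)$, a monotone map $V\colon W\to 2^{\Phi}$, and a relation $R$ on $W$
such that:
\begin{description}
\item[(F1)] if $wRv$ and $v\leq v'$, then $w'Rv'$ for some $w'\geq w$;
\item[(F2)] if $wRv$ and $w\leq w'$, then $w'Rv'$ for some $v'\geq v$.
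\end{description}
A world $w$ forces $p$ iff $p\in V(w)$, no world forces $\bot$, the
connectives $\land$ and $\lor$ are evaluated pointwise, and
\begin{itemize}
\item $w\Vdash A\iimp B$ iff every $w'\geq w$ that forces $A$ forces $B$;
\item $w\Vdash\dia A$ iff $v\Vdash A$ for some $v$ with $wRv$;
\item $w\Vdash\Box A$ iff $v\Vdash A$ whenever $w\leq w'$ and $w'Rv$.
\end{itemize}
\end{definition}

Forcing is \emph{persistent}: if $w\Vdash A$ and $w\leq w'$, then
$w'\Vdash A$. This follows by induction on $A$, using the monotonicity of $V$
for atoms, the transitivity of $\leq$ for $\iimp$ and $\Box$, and (F2) for
$\dia$.

Throughout, $\axs$ is a fixed, possibly infinite, set of axioms chosen from
the seriality axiom $\axd:=\Box A\iimp\dia A$ and the \emph{Horn-Scott-Lemmon
axioms}
\[
\phi(n,k):=(\dia^n\Box A\iimp\Box^kA)\land(\dia^kA\iimp\Box^n\dia A)
\qquad(n,k\geq0).
\]

\begin{definition}[$\axs$-closed, $\axs$-model, $\axs$-valid]
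A relation $R$ on a set is \emph{$\axs$-closed} if, for each
$\phi(n,k)\in\axs$, $wR^nu$ and $wR^kv$ imply $uRv$. Here $R^0$ is the
identity. An \emph{$\axs$-model} is a model whose relation $R$ is
$\axs$-closed, and serial if $\axd\in\axs$. A formula is \emph{$\axs$-valid}
if every world of every $\axs$-model forces it.
\end{definition}

\section{Grammar Theoretic Preliminaries}\label{sec:grammar}

The grammar $g(\axs)$ over the alphabet $\{\dia,\bd\}$ has the productions
$\dia\to\bd^n\dia^k$ and $\bd\to\bd^k\dia^n$ for each $\phi(n,k)\in\axs$. We
write $L(\dia)$ and $L(\bd)$ for the sets of strings derivable from $\dia$ and
from $\bd$ in zero or more steps. All our trees are finite and rooted, with
edges directed from parent to child.

\begin{definition}[Propagation Relation~\cite{Lyo21}]
A \emph{path} in a tree is a possibly empty walk that may cross edges in
either direction. Its \emph{string} records $\dia$ for each step to a child
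and $\bd$ for each step to a parent. We write $x\reach y$ if some path from
$x$ to $y$ has its string in $L(\dia)$.
\end{definition}

We need only the familiar fact that $\reach$ is the $\axs$-closure of the edge
relation, in the following form.

\begin{lemma}\label{lem:reach}
In any tree:
\begin{enumerate}
\item[(a)] $\reach$ contains the edges and is $\axs$-closed;
\item[(b)] if a map $f$ on the nodes sends edges into an $\axs$-closed
relation $R$, then $x\reach y$ implies $f(x)Rf(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) An edge has the string $\dia\in L(\dia)$. Reversing a path reverses its
string and swaps the two letters. This operation exchanges the two productions
of each axiom, so it maps $L(\dia)$ into $L(\bd)$. Now let
$\phi(n,k)\in\axs$, $w\reach^nu$ and $w\reach^kv$. Walk from $u$ back to $w$
and then on to $v$. The string of this path consists of $n$ members of
$L(\bd)$ followed by $k$ members of $L(\dia)$. It is therefore derivable from
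$\bd^n\dia^k$, and hence from $\dia$.

(b) Put $R_{\dia}:=R$ and $R_{\bd}:=R^{-1}$, and define $R_s$ for a string $s$
by composition. For $\phi(n,k)\in\axs$, closure says that
$R_{\bd^n\dia^k}\subseteq R_{\dia}$, and taking converses gives
$R_{\bd^k\dia^n}\subseteq R_{\bd}$. So rewriting $s$ can only shrink $R_s$,
and $R_s\subseteq R$ for all $s\in L(\dia)$. Finally, a path from $x$ to $y$
with string $s$ gives $f(x)R_sf(y)$.
\qed
\end{proof}

\section{Nested Sequent Systems}\label{sec:nested}

An \emph{input tree} $\Delta$ is a tree carrying a finite multiset $\Delta(x)$
of formulae at each node $x$. A \emph{nested sequent} $\Delta\vdash x\at C$ is
an input tree together with one \emph{output} formula $C$ at a node $x$. In
the bracket notation of~\cite{Lyo21,Str13}, inputs are marked $\bullet$, the
output is marked $\circ$, and each child is enclosed in $[\cdot]$. We write
$\Delta,x\at A$ for $\Delta$ with one more copy of $A$ at $x$, and
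$\Delta,x[y]$ for $\Delta$ with a new empty child $y$ of $x$.

Fig.~\ref{fig:nested} displays the calculus $\nika$ of~\cite{Lyo21}, rule for
rule, in this notation. Initial sequents have proofs of height $0$. A formula
$A$ is \emph{provable} if $\Delta\vdash x\at A$ is, where $\Delta$ consists of
a single empty node $x$.

\begin{figure}[t]
\hrule
\small
\begin{gather*}
\rl{}{\Delta,x\at p\vdash x\at p}{id}
\qquad
\rl{}{\Delta,x\at\bot\vdash\gamma}{\bot^\bullet}
\qquad
\rl{\Delta,x[y]\vdash\gamma}{\Delta\vdash\gamma}{d}
\\[1ex]
\rl{\Delta,x\at A,x\at B\vdash\gamma}
   {\Delta,x\at A\land B\vdash\gamma}{\land^\bullet}
\qquad
\rl{\Delta\vdash x\at A\quad\Delta\vdash x\at B}
   {\Delta\vdash x\at A\land B}{\land^\circ}
\\[1ex]
\rl{\Delta,x\at A\vdash\gamma\quad\Delta,x\at B\vdash\gamma}
   {\Delta,x\at A\lor B\vdash\gamma}{\lor^\bullet}
\qquad
\rl{\Delta\vdash x\at A_i}{\Delta\vdash x\at A_1\lor A_2}{\lor^\circ}
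\\[1ex]
\rl{\Delta,x\at A\iimp B\vdash x\at A\quad\Delta,x\at B\vdash\gamma}
   {\Delta,x\at A\iimp B\vdash\gamma}{\iimp^\bullet}
\qquad
\rl{\Delta,x\at A\vdash x\at B}{\Delta\vdash x\at A\iimp B}{\iimp^\circ}
\\[1ex]
\rl{\Delta,x[y],y\at A\vdash\gamma}
   {\Delta,x\at\dia A\vdash\gamma}{\dia^\bullet}
\qquad
\rl{\Delta\vdash y\at A}{\Delta\vdash x\at\dia A}{p_\dia}
\ \text{if }x\reach y
\\[1ex]
\rl{\Delta,x\at\Box A,y\at A\vdash\gamma}
   {\Delta,x\at\Box A\vdash\gamma}{p_\Box}
\ \text{if }x\reach y
\qquad
\rl{\Delta,x[y]\vdash y\at A}{\Delta\vdash x\at\Box A}{\Box^\circ}
\end{gather*}
\hrule
\caption{The calculus $\nika$. Here $\gamma$ is an arbitrary output,
$i\in\{1,2\}$, and $(d)$ is included iff $\axd\in\axs$. In $(p_\dia)$ and
$(p_\Box)$ the nodes $x$ and $y$ may coincide.}
\label{fig:nested}
\end{figure}

\begin{definition}[Sequent Semantics]
A \emph{realization} of $\Delta$ in a model is a map $I$ from nodes to worlds
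that sends edges into $R$ and satisfies $I(x)\Vdash A$ whenever
$A\in\Delta(x)$. It \emph{refutes} $\Delta\vdash x\at C$ if $I(x)\nVdash C$. A
sequent is \emph{$\axs$-valid} if no realization in an $\axs$-model refutes it.
\end{definition}

For a single empty node, this is just $\axs$-validity of the output formula.

\begin{theorem}[Soundness]\label{thm:sound}
Every nested sequent provable in $\nika$ is $\axs$-valid.
\end{theorem}

\begin{proof}
Realizations can be \emph{lifted}: if $I$ realizes $\Delta$ and $I(x)\leq w$,
then some realization $I'$ has $I'(x)=w$. To see this, choose $I'(z)\geq I(z)$
by induction on the distance of $z$ from $x$, using (F1) for a step to a
parent and (F2) for a step to a child. As $\Delta$ is a tree, every edge is
handled by exactly one step. The inputs remain forced by persistence.

Initial sequents cannot be refuted. So it suffices to show that if $I$ refutes
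the conclusion of a rule in an $\axs$-model, then some premise is refuted in
that model. For the $\land$ and $\lor$ rules, $I$ itself does this. For
$(\iimp^\bullet)$, $I$ refutes the left premise if $I(x)\nVdash A$, and the
right premise otherwise. For $(p_\dia)$ and $(p_\Box)$, $I$ refutes the
premise because $I(x)RI(y)$ by Lem.~\ref{lem:reach}(b). For $(\dia^\bullet)$
and $(d)$, send $y$ to a witness of $\dia A$ or to any successor of $I(x)$,
respectively. For $(\iimp^\circ)$, lift $I$ to a world $w\geq I(x)$ that
forces $A$ but not $B$. For $(\Box^\circ)$, take $w\geq I(x)$ and $v\nVdash A$
with $wRv$, lift $I$ to $w$, and send $y$ to $v$.
\qed
\end{proof}

\section{Interpreting Labelled Sequents}\label{sec:support}

\begin{definition}[Support]\label{def:support}
An input tree $\Delta$ \emph{supports $A$ at $x$} if $A\in\Delta(x)$ or one of
the following \emph{compound clauses} holds:
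\begin{itemize}
\item $A=B\land C$, and $\Delta$ supports both $B$ and $C$ at $x$;
\item $A=B\lor C$, and $\Delta$ supports $B$ or $C$ at $x$;
\item $A=B\iimp C$, and $\Delta$ supports $C$ at $x$;
\item $A=\dia B$, and $\Delta$ supports $B$ at some $y$ with $x\reach y$.
\end{itemize}
\end{definition}

In particular, for atoms, $\bot$ and boxed formulae, support is membership.

\begin{lemma}\label{lem:support}
Let $\Delta$ and $\Delta'$ be the input trees of the conclusion and of a
premise of a rule of $\nika$. If $x\reach y$ in $\Delta$, or if $\Delta$
supports $A$ at $x$, then the same holds in $\Delta'$.
\end{lemma}

\begin{proof}
Every path of $\Delta$ is a path of $\Delta'$. For support, use induction on
$A$. A compound clause carries over by the induction hypothesis. If
$A\in\Delta(x)$, then either $A\in\Delta'(x)$, or $A$ has been consumed by
$(\land^\bullet)$, $(\lor^\bullet)$, $(\iimp^\bullet)$ or $(\dia^\bullet)$. In
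the latter case, what replaces $A$ satisfies its compound clause.
\qed
\end{proof}

Fix a countably infinite set $\lab$ of labels. An \emph{assertion} is a
labelled formula $w\at A$ or a relational atom $wRu$, where $w,u\in\lab$. We
use $T$ for possibly infinite \emph{sets} of assertions, with the comma
denoting union, and $\gamma$ for labelled formulae.

An \emph{interpretation} $(\Delta,h)$ is an input tree with an arbitrary map
$h$ from $\lab$ to its nodes. It supports $w\at A$ if $\Delta$ supports $A$ at
$h(w)$, it supports $wRu$ if $h(w)\reach h(u)$, and it supports $T$ if it
supports every member of $T$. We put $h(w\at A):=h(w)\at A$.

\begin{definition}[Yielding]\label{def:yield}
For finite $T$, we write $T\yl_m\gamma$ if, for every interpretation
$(\Delta,h)$ supporting $T$, the sequent $\Delta\vdash h(\gamma)$ has a proof
in $\nika$ of height at most $m$. For infinite $T$, we write $T\yl_m\gamma$ if
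this holds for some finite subset. We say that $T$ \emph{yields} $\gamma$,
written $T\yl\gamma$, if $T\yl_m\gamma$ for some $m$.
\end{definition}

By definition, $T\yl_m\gamma$ is monotone in $T$ and in $m$. The heights will
matter only in Sect.~\ref{sec:admissibility}. We now show that yielding is
closed under Simpson's labelled rules, which Fig.~\ref{fig:labelled} states
for sets of assertions.

\begin{figure}[t]
\hrule
\small
\begin{gather*}
\rl{}{T\Rightarrow w\at p}{id}\ [w\at p]
\qquad
\rl{}{T\Rightarrow\gamma}{\bot_l}\ [w\at\bot]
\qquad
\rl{T,wRu\Rightarrow\gamma}{T\Rightarrow\gamma}{d}^{\dag}
\\[1ex]
\rl{T,w\at A,w\at B\Rightarrow\gamma}{T\Rightarrow\gamma}{\land_l}
\ [w\at A\land B]
\qquad
\rl{T\Rightarrow w\at A\quad T\Rightarrow w\at B}
   {T\Rightarrow w\at A\land B}{\land_r}
\\[1ex]
\rl{T,w\at A\Rightarrow\gamma\quad T,w\at B\Rightarrow\gamma}
   {T\Rightarrow\gamma}{\lor_l}\ [w\at A\lor B]
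\qquad
\rl{T\Rightarrow w\at A_i}{T\Rightarrow w\at A_1\lor A_2}{\lor_r}
\\[1ex]
\rl{T\Rightarrow w\at A\quad T,w\at B\Rightarrow\gamma}
   {T\Rightarrow\gamma}{\iimp_l}\ [w\at A\iimp B]
\qquad
\rl{T,w\at A\Rightarrow w\at B}{T\Rightarrow w\at A\iimp B}{\iimp_r}
\\[1ex]
\rl{T,wRu,u\at A\Rightarrow\gamma}{T\Rightarrow\gamma}{\dia_l}^{\dag}
\ [w\at\dia A]
\qquad
\rl{T\Rightarrow u\at A}{T\Rightarrow w\at\dia A}{\dia_r}\ [wRu]
\\[1ex]
\rl{T,u\at A\Rightarrow\gamma}{T\Rightarrow\gamma}{\Box_l}
\ [w\at\Box A,\ wRu]
\qquad
\rl{T,wRu\Rightarrow u\at A}{T\Rightarrow w\at\Box A}{\Box_r}^{\dag}
\\[1ex]
\rl{T,uRv\Rightarrow\gamma}{T\Rightarrow\gamma}{S_{n,k}}\ [wR^nu,\ wR^kv]
\end{gather*}
\hrule
\caption{Labelled rules. The assertions in square brackets must belong to $T$.
The expression $wR^nu$ stands for a chain of $n$ relational atoms from $w$ to
$u$, and means $w=u$ if $n=0$. In rules marked $\dag$, the label $u$ differs
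from $w$ and is absent from the conclusion. We include $(d)$ iff
$\axd\in\axs$, and $(S_{n,k})$ iff $\phi(n,k)\in\axs$.}
\label{fig:labelled}
\end{figure}

Each rule of Fig.~\ref{fig:labelled} other than $(S_{n,k})$ has a
\emph{counterpart} in $\nika$, namely the rule in the same position in
Fig.~\ref{fig:nested}.

\begin{lemma}[Key Lemma]\label{lem:key}
Every rule of Fig.~\ref{fig:labelled} holds when $\Rightarrow$ is read as
$\yl$. More precisely, $(id)$ and $(\bot_l)$ hold for $\yl_0$, and if the
premises of another rule hold for $\yl_m$, then its conclusion holds for
$\yl_{m+1}$.
\end{lemma}

\begin{proof}
The premises and the bracketed condition require only finitely many members of
$T$, so we may assume that $T$ is finite. Let $T\Rightarrow\gamma$ be the
conclusion, let $(\Delta,h)$ support $T$, and put $x:=h(w)$. We must prove
$\Delta\vdash h(\gamma)$. In a rule marked $\dag$ we are free to redefine
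$h(u)$, as this affects neither $x$, nor $h(\gamma)$, nor the support of $T$.

\emph{Case 1: $(id)$ or $(\bot_l)$.} Here $p$ or $\bot$, respectively, is
supported at $x$ and so belongs to $\Delta(x)$. Hence
$\Delta\vdash h(\gamma)$ is initial.

\emph{Case 2: $(S_{n,k})$.} By Lem.~\ref{lem:reach}(a), $(\Delta,h)$ already
supports $uRv$, so the premise supplies the proof.

\emph{Case 3: $(\land_l)$, $(\lor_l)$, $(\iimp_l)$ or $(\dia_l)$, where the
bracketed formula is not in $\Delta(x)$.} That formula must then be supported
by its compound clause. The clause says that $(\Delta,h)$ already supports the
antecedent of a premise with succedent $\gamma$; for $(\dia_l)$, we first
redefine $h(u)$ as the node $y$ given by the clause. That premise supplies the
proof.

\emph{Case 4: all other cases.} Apply the counterpart of the rule upwards to
$\Delta\vdash h(\gamma)$ at $x$. This is possible. A principal input formula
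lies in $\Delta(x)$, because it is boxed or because Case~3 does not apply. For
$(\dia_r)$ and $(\Box_l)$ we take $y:=h(u)$, and $x\reach y$ holds since
$wRu\in T$. For a rule marked $\dag$, we redefine $h(u)$ as the new node $y$.

Each nested premise now has the form $\Delta'\vdash h(\gamma')$, where
$T'\Rightarrow\gamma'$ is the corresponding labelled premise. By
Lem.~\ref{lem:support}, $(\Delta',h)$ supports $T$. It also supports the rest
of $T'$, since the nested rule has just inserted the required formulae and
edge. So each nested premise has a proof of height at most $m$, and
$\Delta\vdash h(\gamma)$ has one of height at most $m+1$.
\qed
\end{proof}

\begin{example}
Suppose that $(\land_l)$ is applied twice to $w\at p\land q$, and that
$\Delta(h(w))$ contains one copy of $p\land q$. The lower application falls
under Case~4 and replaces this copy by $p$ and $q$. The conjunction is still
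supported, so the upper application falls under Case~3 and needs no nested
inference. This is why we can do without contraction.
\end{example}

\section{Completeness}\label{sec:completeness}

The counter-model uses only three properties of $\yl$: it is monotone, it is
determined by finite subsets, and it obeys the rules of
Fig.~\ref{fig:labelled}. Call $X\subseteq\lab$ \emph{small} if
$\lab\setminus X$ is infinite. An assertion is \emph{over $X$} if its labels
lie in $X$.

\begin{definition}[State]
Let $X$ be small and let $T$ be a set of assertions over $X$. The pair $(X,T)$
is \emph{$\gamma$-saturated} if:
\begin{description}
\item[(S1)] $T\nyl\gamma$, but $T,\alpha\yl\gamma$ for every assertion
$\alpha\notin T$ over $X$;
\item[(S2)] if $w\at\dia A\in T$, then $wRu\in T$ and $u\at A\in T$ for some
$u$;
\item[(S3)] if $\axd\in\axs$ and $w\in X$, then $wRu\in T$ for some $u$.
\end{description}
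A \emph{state} is a pair that is $\gamma$-saturated for some $\gamma$. We
order pairs by componentwise inclusion.
\end{definition}

\begin{lemma}[Extension]\label{lem:extension}
If $X$ is small, $T$ is over $X$, and $T\nyl\gamma$, then $(X,T)$ is contained
in a $\gamma$-saturated pair.
\end{lemma}

\begin{proof}
Choose a small $X'\supseteq X$ with $X'\setminus X$ infinite. List its labels
as $w_0,w_1,\dots$ and the assertions over it as $\alpha_0,\alpha_1,\dots$.
Starting from $T$, do the following at stage $i$.
\begin{enumerate}
\item Add $\alpha_i$, unless the resulting set would yield $\gamma$.
\item If $\alpha_i$ was accepted and has the form $w\at\dia A$, add $wRu$ and
$u\at A$ for a fresh $u\in X'$.
\item If $\axd\in\axs$, add $w_iRv$ for a fresh $v\in X'$.
\end{enumerate}
Here a label is fresh if it differs from $w_i$ and occurs neither in $\gamma$
nor in the current set. Such labels exist, because only finitely many members
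of $X'\setminus X$ are in use at any time. By $(\dia_l)$ and $(d)$, no set in
the construction yields $\gamma$. Hence neither does their union $T'$. A
rejected $\alpha_i$ satisfies $T',\alpha_i\yl\gamma$, and so is not in $T'$.
Thus $T'$ consists exactly of the accepted assertions, and $(X',T')$ satisfies
(S1)--(S3).
\qed
\end{proof}

\begin{lemma}\label{lem:state}
Every state $(X,T)$ has the following properties:
\begin{enumerate}
\item[(a)] $w\at\bot\notin T$;
\item[(b)] if $w\at A\land B\in T$, then $w\at A\in T$ and $w\at B\in T$;
\item[(c)] if $w\at A\lor B\in T$, then $w\at A\in T$ or $w\at B\in T$;
\item[(d)] if $w\at A\iimp B\in T$ and $T\yl w\at A$, then $w\at B\in T$;
\item[(e)] if $w\at\Box A\in T$ and $wRu\in T$, then $u\at A\in T$;
\item[(f)] the relation $\{(w,u)\mid wRu\in T\}$ on $X$ is $\axs$-closed.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the state be $\gamma$-saturated. As $T\nyl\gamma$, the rule $(\bot_l)$
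gives (a). For (b)--(f), consider $(\land_l)$, $(\lor_l)$, $(\iimp_l)$,
$(\Box_l)$ and $(S_{n,k})$, respectively. The conclusion $T\yl\gamma$ fails,
so some premise fails; in (d), this must be the right premise. By (S1) and
monotonicity, the assertions added in that premise already belong to $T$.
\qed
\end{proof}

\begin{definition}[Canonical Model]
The worlds are the pairs $(S,w)$ such that $S=(X,T)$ is a state and $w\in X$.
We set $V(S,w):=\{p\mid w\at p\in T\}$ and
\begin{align*}
(S,w)\leq(S',u)&\quad\text{iff}\quad S\subseteq S'\text{ and }w=u,\\
(S,w)\mathrel{R}(S',u)&\quad\text{iff}\quad S=S'\text{ and }wRu\in T.
\end{align*}
\end{definition}

This is an $\axs$-model. Clearly $\leq$ is a preorder and $V$ is monotone. If
$(S,w)R(S,u)$ and $S\subseteq S'$, then $(S',w)R(S',u)$, which gives both (F1)
and (F2). The conditions for $\axs$ are Lem.~\ref{lem:state}(f) and (S3).
Lastly, a single reflexive point is an $\axs$-model, so
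$\emptyset\nyl w\at\bot$ by soundness, and worlds exist by
Lem.~\ref{lem:extension}.

\begin{lemma}[Truth Lemma]\label{lem:truth}
For every state $S=(X,T)$, label $w\in X$ and formula $A$:
\begin{enumerate}
\item[(i)] if $w\at A\in T$, then $(S,w)\Vdash A$;
\item[(ii)] if $(S,w)\Vdash A$, then $T\yl w\at A$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove both claims simultaneously by induction on $A$, writing
$S'=(X',T')$.

\emph{Atoms, $\bot$, $\land$ and $\lor$.} Claim (i) follows from the
definition of $V$ and Lem.~\ref{lem:state}(a)--(c). Claim (ii) is vacuous for
$\bot$, and otherwise follows from $(id)$, $(\land_r)$ and $(\lor_r)$.

\emph{$A=\dia B$.} Claim (i) follows from (S2) and (i) for $B$. For (ii), some
$u$ has $wRu\in T$ and $(S,u)\Vdash B$. Then $T\yl u\at B$, and $(\dia_r)$
applies.

\emph{$A=B\iimp C$.} (i) Let $S'\supseteq S$ and $(S',w)\Vdash B$. Then
$T'\yl w\at B$ by (ii), so $w\at C\in T'$ by Lem.~\ref{lem:state}(d), and
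$(S',w)\Vdash C$ by (i).
(ii) Suppose $T\nyl w\at A$. By $(\iimp_r)$ we have $T,w\at B\nyl w\at C$.
Lem.~\ref{lem:extension} gives a state $S'\supseteq S$ with $w\at B\in T'$ and
$T'\nyl w\at C$. Then $(S',w)$ forces $B$ by (i) and does not force $C$ by
(ii). So $(S,w)\nVdash A$.

\emph{$A=\Box B$.} (i) Let $S'\supseteq S$ and $wRu\in T'$. Then
$u\at B\in T'$ by Lem.~\ref{lem:state}(e), so $(S',u)\Vdash B$.
(ii) Suppose $T\nyl w\at A$ and pick $u\notin X$. By $(\Box_r)$ we have
$T,wRu\nyl u\at B$. Lem.~\ref{lem:extension}, applied over $X\cup\{u\}$, gives
a state $S'\supseteq S$ with $wRu\in T'$ and $T'\nyl u\at B$. Then
$(S,w)\leq(S',w)\mathrel{R}(S',u)$, and $(S',u)\nVdash B$ by (ii). So
$(S,w)\nVdash A$.
\qed
\end{proof}

Regarding the nodes of an input tree $\Delta$ as labels, we define its
\emph{diagram} to be the finite set
\[
\dg(\Delta):=\{xRy\mid y\text{ is a child of }x\}
\cup\{x\at A\mid A\in\Delta(x)\}.
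\]
If $h$ fixes the nodes of $\Delta$, then $(\Delta,h)$ supports $\dg(\Delta)$.
Consequently, for every nested sequent $\Delta\vdash\gamma$,
\begin{equation}\label{eq:diagram}
\text{if }\dg(\Delta)\yl_m\gamma,\text{ then }\Delta\vdash\gamma
\text{ has a proof of height at most }m.
\end{equation}

\begin{theorem}[$\nika$ Soundness and Completeness]\label{thm:main}
Let $\axs$ be any set of Horn-Scott-Lemmon axioms, with or without $\axd$. A
nested sequent is provable in $\nika$ iff it is $\axs$-valid. In particular, a
formula is provable in $\nika$ iff it is $\axs$-valid.
\end{theorem}

\begin{proof}
Soundness is Thm.~\ref{thm:sound}. If $\Delta\vdash x\at C$ is unprovable,
then $\dg(\Delta)\nyl x\at C$ by~\eqref{eq:diagram}. By
Lem.~\ref{lem:extension}, there is a state $S=(X,T)$ such that $X$ contains
the nodes of $\Delta$, $\dg(\Delta)\subseteq T$ and $T\nyl x\at C$. By
Lem.~\ref{lem:truth}, the map $z\mapsto(S,z)$ realizes $\Delta$ in the
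canonical model and refutes the sequent.
\qed
\end{proof}

\begin{remark}
We have not used the soundness of the labelled rules, which can fail outside
trees. For example, they derive $wRw\Rightarrow w\at\Box p\iimp p$. Take three
worlds $a,b,c$, with $a$ below the incomparable $b$ and $c$, let
$R=\{(a,a),(b,c),(c,b)\}$, and make $p$ true at $c$ only. This is a model with
$aRa$, yet $b$ forces $\Box p$ and not $p$, so $a\nVdash\Box p\iimp p$. The
soundness halves of~\cite[Thms.~2 and~4]{Lyo21} should therefore be read with
a restriction, for instance to tree sequents. This does not affect the result
of that paper on $\nika$.
\end{remark}

\section{Admissibility and Translation}\label{sec:admissibility}

The admissibility and labelled-to-nested translation results of~\cite{Lyo21}
also follow from Lem.~\ref{lem:key}, with no appeal to models. In bracket
notation, where $\Sigma\{\ \}$ is a nested sequent with a hole, the structural
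rules in question are
\[
\rl{\Sigma}{[\Sigma]}{n}\quad
\rl{\Sigma\{\emptyset\}}{\Sigma\{\Delta\}}{w}\quad
\rl{\Sigma\{A^\bullet,A^\bullet\}}{\Sigma\{A^\bullet\}}{c}\quad
\rl{\Sigma\{[\Sigma_1],[\Sigma_2]\}}{\Sigma\{[\Sigma_1,\Sigma_2]\}}{m}.
\]
They add a new root, add input material, contract an input formula, and merge
two sibling nodes, respectively.

\begin{theorem}[Height-preserving Admissibility]\label{thm:hp}
If $\Delta\vdash\gamma$ has a proof in $\nika$ of height at most $m$, then
$\dg(\Delta)\yl_m\gamma$. Consequently, $(n)$, $(w)$, $(c)$ and $(m)$ are
height-preserving admissible in $\nika$.
\end{theorem}

\begin{proof}
We use induction on the proof. Let $T$ be $\dg(\Delta)$, together with $xRy$
if the last rule is $(p_\dia)$ or $(p_\Box)$ with side condition $x\reach y$.
The last rule is the counterpart of a labelled rule with conclusion
$T\Rightarrow\gamma$, where a new node serves as the fresh label. Each
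labelled premise has the same succedent as the corresponding nested premise,
and its antecedent includes the diagram of that premise. So the induction
hypothesis, monotonicity and Lem.~\ref{lem:key} give $T\yl_m\gamma$. The extra
atom $xRy$ may be dropped: by the two parts of Lem.~\ref{lem:reach}, any
interpretation supporting $\dg(\Delta)$ supports it.

Now let $\Delta\vdash\gamma$ be the premise of one of the four structural
rules. The conclusion is $\Delta'\vdash h(\gamma)$, where on the nodes of
$\Delta$ the map $h$ is the inclusion for $(n)$ and $(w)$, the identity for
$(c)$, and the identification of the two siblings for $(m)$. In each case
$(\Delta',h)$ supports $\dg(\Delta)$, so the first claim applies.
\qed
\end{proof}

Simpson's calculus $\lika$, as presented in~\cite{Lyo21}, has the rules of
Fig.~\ref{fig:labelled} with two differences. Antecedents are finite
multisets, and a principal formula is deleted from a premise wherever the
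nested counterpart deletes it. The \emph{labelled form} of
$\Delta\vdash\gamma$ is $\dg(\Delta)\Rightarrow\gamma$, with formulae counted
with their multiplicities in $\Delta$. Such labelled sequents are called
\emph{tree sequents}.

\begin{theorem}[Translation]\label{thm:translation}
A proof in $\lika$ of the labelled form of $\Delta\vdash\gamma$ can be
algorithmically transformed into a proof of $\Delta\vdash\gamma$ in $\nika$ of
no greater height.
\end{theorem}

\begin{proof}
Let the given proof have height $m$, and forget multiplicities. By
monotonicity and Lem.~\ref{lem:key}, induction on the proof gives
$\dg(\Delta)\yl_m\gamma$, so \eqref{eq:diagram} applies. The four cases of
Lem.~\ref{lem:key} describe the algorithm. It traverses the labelled proof
from the root upwards, carrying an interpretation and witnesses that it
supports the current antecedent (the clauses, paths and grammar derivations
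used). The proofs of Lems.~\ref{lem:reach}(a) and~\ref{lem:support} update
these witnesses effectively.
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have proved $\nika$ sound and complete from the definitions, uniformly in
the set $\axs$ of Horn-Scott-Lemmon and seriality axioms. The work previously
done by normalization, cut-elimination or rule permutation is done by
Lem.~\ref{lem:key} and a standard Henkin construction, and the grammar enters
only through Lem.~\ref{lem:reach}. Since cut preserves $\axs$-validity, its
admissibility follows from Thm.~\ref{thm:main}, although our argument, unlike
those of~\cite{Lyo25,Str13}, provides no cut-reduction steps. It would be
natural to try the same interpretation on calculi with converse modalities or
quantifiers.

\end{document}
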